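\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage{algorithm,algpseudocode}
\floatname{algorithm}{Policy}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cA}{\mathcal A}
\newcommand{\loc}{\mathrm{loc}}

\title{Learning to Price and Supply Vehicle Service:\\ Optimal Regret in Horizon and Network Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A vehicle service provider chooses a price and a supply for every origin-destination pair, and must keep its vehicle flows balanced. For unknown linear demand, Yu, Wei, and Berry proved a time-average regret of $O((\ln D)^{1/2}D^{-1/4})$ after $D$ days. Their benchmark must match supply to expected demand on every link, and their proof assumes that the price cap does not bind. We remove both restrictions and prove a regret of $O(\Xi D^{-1/2})$, where $\Xi$ is the total travel time of the links. The bound needs no knowledge of the shock distributions and has no other dependence on the network. We give a matching lower bound, also against the original benchmark. For log-concave shocks, we show that the unrestricted planning problem reduces to a convex program, and that $O(\ln D)$ such programs suffice to attain the same rate. We also determine the optimal order in $D$ for each known log-concave distribution. For the truncated normal shocks in the experiments of Yu, Wei, and Berry, it is $\Theta(\ln D/D)$.
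\end{abstract}

\section{Introduction}
A vehicle that carries a passenger from one location to another changes the supply at both. A fleet operator therefore cannot treat its origin-destination pairs, called links, as separate markets. When demand is unknown, the coupling also affects learning. An estimation error on one link moves the decisions on all the others, and a city with $N$ locations has $N(N-1)$ demand curves to learn.

Yu, Wei, and Berry \cite{ywb} formulated this learning problem and designed a policy with time-average regret $O((\ln D)^{1/2}D^{-1/4})$. The coefficient in their bound grows like $N^4\Xi$, where $\Xi$ is the sum of the link travel times and sets the scale of the daily payoff. They asked for the smallest achievable regret. They also proposed studying a clairvoyant that need not match supply to expected demand on every link. We address both questions.

\subsection{Our Work}
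We keep the demand model, payoff, and feedback of \cite{ywb}, and compete with the best flow-balanced decision. Our upper bounds therefore also hold for the regret defined in \cite{ywb}. Our contributions are as follows.

{\bf I. Policy Design.} Our first policy chooses a schedule of decisions that trades estimated loss against the spread of prices on every link. It works for arbitrary bounded shocks. Our second policy is for log-concave shocks and solves one convex program per epoch. It rests on a structural result: after prices are optimized out, the planning problem is concave in the supplies.

{\bf II. Regret Analysis.} Both policies have regret $O(\Xi D^{-1/2})$, whether or not the price cap binds. This improves the exponent of \cite{ywb} from $1/4$ to $1/2$, and removes the logarithm and the factor $N^4$. For known log-concave shocks, we obtain finer bounds in which each link contributes a term determined by its own travel time and shock distribution.

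{\bf III. Lower Bounds.} We prove that the order $\Xi D^{-1/2}$ cannot be improved against either benchmark. Against the unrestricted benchmark, our finer bounds are tight up to a factor $\ln N$, and up to a constant when the cap is high enough. The lower bounds require prices to be bounded below and travel times in opposite directions to be comparable.

\subsection{Related Work}
\subsubsection{Pricing in Vehicle Networks}
Bimpikis \emph{et al.} \cite{bcs} and Banerjee \emph{et al.} \cite{bfl} studied spatial pricing with known demand. Zhao \emph{et al.} \cite{zhao} tested an online learning method for dispatching and pricing, and Yu and Ma \cite{yuma} adjusted prices using observed local price sensitivities. The closest work is \cite{ywb}. We know of no later improvement of its theorem.

\subsubsection{Pricing and Inventory with Unknown Demand}
For pricing alone, square-root cumulative regret is classical. Broder and Rusmevichientong \cite{br} established it for one product. Keskin and Zeevi \cite{kz} established it, up to a logarithm, for several products with linear demand. Our lower bounds use their idea of demand curves that cross at an optimal price, and our second policy uses their ideas of forced exploration and price perturbation. Ao \emph{et al.} \cite{ao} studied unknown linear demand under resource constraints.

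The nearest result for a non-convex pricing and supply problem is due to Xu \emph{et al.} \cite{xu}. In a model with one common price, $m$ supply nodes, and $n$ demand classes, they proved cumulative regret $\widetilde O((m^{3/2}+n)\sqrt T)$ and a lower bound $\Omega(\min\{m,n\}\sqrt T)$. We borrow their device of translating observed demands to other prices. Our model has one price per link, and our worst-case bounds match in both horizon and dimension, without logarithms. Our single-link analysis follows the hazard-rate approach to the price-setting newsvendor \cite{pd}.

\subsubsection{Bandits and Non-Regular Estimation}
Our schedule is a link-weighted, discrete relative of the log-determinant barrier of Foster \emph{et al.} \cite{fgmz}. We analyze it by an exchange argument from optimal design \cite{fed}. Refitting in doubling epochs follows \cite{slx}, and our recovery from inaccurate epochs resembles backtracking in noisy search \cite{frpu}.

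The role of the Hellinger distance in estimation rates is classical \cite{ih,dl}. Recent work studies it for log-concave location and regression models \cite{cv,cs,wg}. Our estimation lemma combines the method of \cite{ih} with the square-root likelihood of Walker and Hjort \cite{wh}. Our contribution is to turn such linkwise estimates into regret bounds for the coupled network.

\section{Model}
We recall the model of \cite{ywb} and then define the two benchmarks.

\subsection{Users' Demand}
There are $N\ge2$ locations, and each ordered pair $e=(i,j)$ with $i\ne j$ is a link. On day $d$, the provider sets a price $p_e^d\le P$, where $P$ is the price cap. It then observes the demand
\[
\Psi_e^d=\mu_{\theta_e}(p_e^d)+\epsilon_e^d,\qquad \mu_\theta(p)\triangleq\alpha-\beta p\quad\text{for }\theta=(\alpha,\beta).
\]
The unknown $\theta_e$ lies in a known rectangle $\Theta=[\alpha_{\min},\alpha_{\max}]\times[\beta_{\min},\beta_{\max}]\subset(0,\infty)^2$ of positive area. The shock vectors are i.i.d.\ across days. The shock $\epsilon_e^d$ has mean zero and distribution function $F_e$, and lies in $[\underline\epsilon,\overline\epsilon]$, where $\underline\epsilon<0<\overline\epsilon$. We write $B\triangleq\overline\epsilon-\underline\epsilon$. As in \cite{ywb}, demand is kept non-negative by the assumption
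\begin{equation}\label{eq:nonneg}
\alpha_{\min}-\beta_{\max}P+\underline\epsilon\ge0.
\end{equation}

We say that the shocks are \emph{log-concave} if every $F_e$ has a log-concave density $f_e$. In that case, we define
\[
\phi_e(x)\triangleq-\ln\int\sqrt{f_e(z)f_e(z+x)}\,dz\in[0,\infty],
\]
and let $r_e(n)>0$ solve $\phi_e(r_e(n))=1/n$. Informally, $r_e(n)$ is the smallest shift in demand that $n$ observations can detect. Appendix \ref{app:r} shows that it is well defined and at most $3B/\sqrt n$.

\subsection{Provider's Decisions, Payoff, and Policies}
A \emph{plan} $a=(\bm p,\bm w)$ consists of prices $p_e\le P$ and supplies $w_e\ge0$ that satisfy the flow balance
\begin{equation}\label{eq:flow}
\sum_{j\ne i}w_{ij}=\sum_{j\ne i}w_{ji}\qquad\text{for all }i.
\end{equation}
Link $e$ has travel time $\xi_e>0$, and $\Xi\triangleq\sum_e\xi_e$. A vehicle costs $c\in(0,P)$ per time slot. The expected payoff of a plan is
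\begin{equation}\label{eq:V}
V(a)\triangleq\sum_e\xi_e\big(p_eS_{e,\theta_e}(p_e,w_e)-cw_e\big),\qquad
S_{e,\theta}(p,w)\triangleq\E\min\{\mu_\theta(p)+\epsilon_e,w\}.
\end{equation}
A policy $\pi$ chooses the plan $a^d$ of day $d$ from the earlier observations, possibly at random.

\subsection{Performance Metric}
Let $V^*$ be the maximum of $V$ over all plans. The clairvoyant of \cite{ywb} must also satisfy the local balance $w_e=\mu_{\theta_e}(p_e)$ on every link, so its value $V^{\loc}$ is at most $V^*$. We define
\[
\Delta_D^\pi\triangleq V^*-\frac1D\sum_{d=1}^D\E V(a^d),\qquad
\Delta_D^{\pi,\loc}\triangleq V^{\loc}-\frac1D\sum_{d=1}^D\E V(a^d).
\]
The second quantity is the time-average regret of \cite{ywb}, and $\Delta_D^{\pi,\loc}\le\Delta_D^\pi$.

Raising a negative price to zero cannot lower $V$. Revenue is at most $P\alpha_{\max}\Xi$, and zero supply earns zero. Hence an optimal plan $a^*$ lies in the compact set
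\[
\cA\triangleq\Big\{\text{plans with all }p_e\in[0,P]\text{ and }c\textstyle\sum_e\xi_ew_e\le P\alpha_{\max}\Xi\Big\}.
\]
On $\cA$, the \emph{gap} $g(a)\triangleq V^*-V(a)$ lies in $[0,2P\alpha_{\max}\Xi]$.

\section{Our Pricing and Supply Policies}
Both policies work in epochs of roughly doubling length, and neither needs to know $D$. All decisions of an epoch are fixed when it starts. Ties are broken by a fixed measurable rule.

\subsection{Estimation of Demand}\label{sec:est}
Consider one link, omit its index, and let $(p^t,\Psi^t)$ be its data from one epoch. For known log-concave shocks, we use
\begin{equation}\label{eq:est}
\hat\theta\triangleq\frac{\int_\Theta\vartheta\prod_tf(\Psi^t-\mu_\vartheta(p^t))^{1/2}\,d\vartheta}{\int_\Theta\prod_tf(\Psi^t-\mu_\vartheta(p^t))^{1/2}\,d\vartheta}\in\Theta,\qquad \hat S\triangleq S_{\hat\theta}.
\end{equation}
The denominator is almost surely positive (Appendix \ref{app:est}). For unknown shock distributions, we let $\hat\theta=(\hat\alpha,\hat\beta)$ be the ordinary least squares estimate from all data of the epoch. From the first $n$ days of the epoch, we then form
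\begin{equation}\label{eq:emp}
\hat S(p,w)\triangleq\frac1n\sum_{t=1}^n\min\{\Psi^t-\hat\beta(p-p^t),w\}.
\end{equation}
In either case, substituting $\hat S$ into \eqref{eq:V} gives an estimated payoff $\hat V$.

\subsection{The Gap-and-Spread Policy}
The \emph{Gap-and-Spread} (GS) policy has two modes, with the following parameters.
\begin{center}
\begin{tabular}{llcccc}
\toprule
Mode & Shocks & Estimate & $q$ & $\rho_e(n)$ & $A$\\
\midrule
U & unknown distributions & \eqref{eq:emp} & $2$ & $B/\sqrt n$ & $7000$\\
L & known and log-concave & \eqref{eq:est} & $1$ & $r_e(n)$ & $60000\ln N$\\
\bottomrule
\end{tabular}
\end{center}
For epoch $k\ge1$, we set
\[
n_k\triangleq2^k,\qquad\lambda_{e,k}\triangleq P\xi_e\Big(A\rho_e(n_k)+\frac{\alpha_{\max}}{n_k}\Big),\qquad\Lambda_k\triangleq\sum_e\lambda_{e,k}.
\]
The \emph{spread} of a schedule $(a^1,\dots,a^n)\in\cA^n$ on link $e$ is
\[
G_e\triangleq P^q+\frac1n\sum_{1\le s<t\le n}|p_e^s-p_e^t|^q.
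\]
Policy \ref{pol:gs} maintains a continuous function $H_k$ on $\cA$, which serves as a proxy for $g+\Lambda_k$. The median in line 6 limits how far one inaccurate epoch can move this proxy.

\begin{algorithm}[ht]
\caption{Gap-and-Spread (GS) Policy}\label{pol:gs}
\begin{algorithmic}[1]
\State Set $H_1\equiv\Lambda_1$.
\For{$k=1,2,\dots$, with $n=n_k$}
\State Choose $(a^1,\dots,a^n)\in\cA^n$ to minimize $\frac1n\sum_tH_k(a^t)-\sum_e\lambda_{e,k}\ln G_e$.
\State Play $a^1,\dots,a^n$. Then play two days with zero supply, one with all prices $0$ and one with all prices $P$.
\State Compute $\hat V_k$ from this epoch. Set $\underline V_k=\hat V_k-H_k/16$ and $\hat g_k=\max_{\cA}\underline V_k-\underline V_k$.
\State Set $H_{k+1}=\operatorname{median}\{H_k/8,\ \hat g_k+\Lambda_{k+1},\ 4H_k\}$ pointwise.
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{The Plan-and-Discount Policy}
The \emph{Plan-and-Discount} (PD) policy is for known log-concave shocks. We call link $(i,j)$ \emph{slack} if
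\begin{equation}\label{eq:slack}
\alpha_{\max}<\beta_{\min}\big(2P-c(1+\xi_{ji}/\xi_{ij})\big).
\end{equation}
The provider can check this condition in advance, and we will see that the cap never binds on a slack link. In an epoch of $n$ days, link $e$ receives a discount $\delta_e$ on $\nu_e$ days, where
\[
(\delta_e,\nu_e)\triangleq
\begin{cases}
\big(\tfrac P2\sqrt{r_e(n)/B},\ n/2\big)&\text{if $e$ is slack},\\
\big(\tfrac P2,\ \lfloor\sqrt n\rfloor\big)&\text{otherwise}.
\end{cases}
\]
Policy \ref{pol:pd} leaves the supplies unchanged during a discount, so each link can explore at its own rate without violating \eqref{eq:flow}.

\begin{algorithm}[ht]
\caption{Plan-and-Discount (PD) Policy}\label{pol:pd}
\begin{algorithmic}[1]
\State Set every $\hat\theta_e$ to the center of $\Theta$.
\For{$k=1,2,\dots$, with $n=2^k$}
\State Compute an optimal plan $(\hat{\bm p},\hat{\bm w})$ for $\hat{\bm\theta}$, with $\hat p_e=P$ whenever $\hat w_e=0$.
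\State Supply $\hat{\bm w}$ for $n$ days. On link $e$, charge $\hat p_e-\delta_e$ on the first $\nu_e$ days and $\hat p_e$ on the rest.
\State Recompute every $\hat\theta_e$ from this epoch by \eqref{eq:est}.
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Complexity of Our Policies}
The GS policy solves non-convex problems, and we do not claim that it is computationally efficient. The PD policy needs only two-dimensional integrals for each link and one planning problem per epoch. To describe that problem, let
\[
R_{e,\theta}(w)\triangleq\max_{0\le p\le P}pS_{e,\theta}(p,w).
\]
This maximization is concave in $p$, because $pS_{e,\theta}(p,w)=\E\min\{p(\mu_\theta(p)+\epsilon_e),pw\}$. Line 3 of Policy \ref{pol:pd} maximizes $\sum_e\xi_e(R_{e,\hat\theta_e}(w_e)-cw_e)$ subject to \eqref{eq:flow} and $\bm w\ge0$. Proposition \ref{prop:dual} shows that this is a convex program. As in \cite{ywb}, the regret analysis assumes exact computation.

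\section{Performance of Our Policies}
Unless stated otherwise, $C$ and $\kappa$ denote positive constants that may change from line to line. They depend only on $\Theta$, $P$, $c$, $B$, and any further quantities named in the statement. They never depend directly on $N$, $D$, or the travel times.

\subsection{Upper Bound on Estimation Error}
The following bound does not depend on the number or position of the prices.

\begin{lemma}\label{lem:est}
Consider a link with log-concave shocks, parameter $\theta$, and any fixed finite sequence of prices. Let $\Phi(\vartheta)\triangleq\sum_t\phi(\mu_\vartheta(p^t)-\mu_\theta(p^t))$. The estimate \eqref{eq:est} satisfies
\[
\PP\{\Phi(\hat\theta)>8+6x\}\le17e^{-x}\qquad\text{for all }x\ge0.
\]
\end{lemma}

\subsection{Difficulty of Regret Analysis}
The analysis in \cite{ywb} uses a closed form for the optimal prices in terms of effective resistances. That formula is unavailable once the cap binds or local balance is dropped. For general shocks, $V$ need be neither concave nor smooth, and an accurate parameter estimate need not give a plan close to $a^*$. Moreover, a union bound over links or days would introduce the logarithms that we want to remove. We therefore bound payoffs directly, by inequalities that add up over links.

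\subsection{Solutions Based on Spread and Duality}
For a schedule of $n$ plans, define
\[
m_e(p)\triangleq\frac1n\sum_{t=1}^n|p-p_e^t|^q,\qquad\ell_e(p)\triangleq\big(n\,m_e(p)/G_e\big)^{1/q}.
\]
The quantity $\ell_e(p)$ measures how far one must extrapolate to predict demand at price $p$. The next result says that only plans with a large proxy gap require much extrapolation.

\begin{proposition}\label{prop:design}
In epoch $k$ of the GS policy, every $a=(\bm p,\bm w)\in\cA$ satisfies
\[
\frac1{n_k}\sum_{t=1}^{n_k}H_k(a^t)+\frac14\sum_e\lambda_{e,k}\,\ell_e(p_e)^q\le H_k(a)+4\Lambda_k.
\]
\end{proposition}

For log-concave shocks, duality separates the links and shows that the network does not amplify estimation errors.

\begin{proposition}\label{prop:dual}
Suppose that the shocks are log-concave with densities at most $f_{\max}$.
\begin{itemize}
\item[(i)] For every link $e$ and every $\theta\in\Theta$, the function $R_{e,\theta}$ is concave.
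\item[(ii)] Let $\hat a$ be an optimal plan for parameters $\hat\theta_e\in\Theta$, with $\hat p_e=P$ whenever $\hat w_e=0$. Then $\hat p_e\in[P/2,P]$ on every link, $\hat p_e<P$ on slack links, and
\[
V^*-V(\hat a)\le C\sum_e\xi_e\|\hat\theta_e-\theta_e\|^2,
\]
where $C$ may depend on $f_{\max}$.
\end{itemize}
\end{proposition}

\subsection{Upper Bounds on Time-Average Regret}
Our main result is the following.

\begin{theorem}\label{thm:main}
There is an absolute constant $C_0$ such that the GS policy satisfies the following bounds for every network, every $\bm\theta$, and every $D\ge2$.
\begin{itemize}
\item[(i)] In mode U, for arbitrary shock distributions,
\[
\Delta_D^\pi\le C_0P\,\Xi\left(\frac B{\sqrt D}+\frac{\alpha_{\max}\ln D}D\right).
\]
\item[(ii)] In mode L, for log-concave shocks,
\[
\Delta_D^\pi\le\frac{C_0P}D\sum_e\xi_e\left(\ln N\sum_{d=1}^Dr_e(d)+\alpha_{\max}\ln D\right).
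\]
\end{itemize}
\end{theorem}

The proof applies unchanged under any additional closed constraint on the supplies that allows zero supply, such as a fleet limit. The next theorem covers the policy that uses only convex programs.

\begin{theorem}\label{thm:pd}
Suppose that the shocks are log-concave with densities at most $f_{\max}$. For every network, every $\bm\theta$, and every $D\ge1$, the PD policy satisfies
\[
\Delta_D^\pi\le\frac CD\sum_{e\text{ slack}}\xi_e\sum_{d=1}^Dr_e(d)+\frac C{\sqrt D}\sum_{e\text{ not slack}}\xi_e,
\]
where $C$ may depend on $f_{\max}$. In particular, $\Delta_D^\pi=O(\Xi D^{-1/2})$.
\end{theorem}

\subsection{Lower Bounds on Time-Average Regret}
Read literally, the model allows a provider to supply nothing and post an arbitrarily negative price. One such day reveals every $\beta_e$ to any desired accuracy. We exclude this by fixing a floor $p_{\min}\le0$ and considering policies with prices in $[p_{\min},P]$. Our policies use prices in $[0,P]$, and the policy of \cite{ywb} also has bounded prices. Let $\Gamma$ be an upper bound on all ratios $\xi_{ij}/\xi_{ji}$.

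\begin{theorem}\label{thm:lower}
Suppose that the shocks are log-concave and independent across links, with $F_{ij}=F_{ji}$. The following bounds hold for every $D\ge1$ and every policy $\pi$ with prices in $[p_{\min},P]$, even one that knows $D$ and all $F_e$. The constant $\kappa$ may depend on $p_{\min}$ and $\Gamma$.
\begin{itemize}
\item[(i)] If $\alpha_{\min}<\beta_{\max}(2P-c)$, then
\[
\sup_{\bm\theta}\Delta_D^\pi\ge\frac\kappa D\sum_e\xi_e\sum_{d=1}^Dr_e(d).
\]
\item[(ii)] Suppose that all links have the same distribution $F$, and let $\epsilon^-\triangleq\E\min\{\epsilon,0\}$. Suppose that some interior point $\theta^0=(\alpha,\beta)$ of $\Theta$ satisfies
\begin{equation}\label{eq:critical}
p_0\triangleq\frac{\alpha+\beta c+\epsilon^-}{2\beta}<P,\qquad p_0(1-F(0))=c.
\end{equation}
Then $\sup_{\bm\theta}\Delta_D^{\pi,\loc}\ge\kappa\,\Xi\,r(D)$, where $\kappa$ may also depend on $\theta^0$.
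\end{itemize}
\end{theorem}

Condition \eqref{eq:critical} makes the two benchmarks coincide when every link has parameter $\theta^0$. Some condition of this kind is needed. If $V^*-V^{\loc}$ is bounded away from zero over all parameters, Theorem \ref{thm:main} makes $\Delta_D^{\pi,\loc}$ negative for large $D$.

\begin{corollary}\label{cor}
Suppose that $\alpha_{\min}<\beta_{\max}(2P-c)$, and consider policies with prices in $[p_{\min},P]$. The minimax value of $\Delta_D^\pi$ over parameters and shock distributions is of order $\Xi D^{-1/2}$. For fixed shock distributions as in Theorem \ref{thm:lower}, it is $D^{-1}\sum_e\xi_e\sum_{d\le D}r_e(d)$ up to a factor $O(\ln N)$, and up to a constant factor if all links are slack.
\end{corollary}

The first claim follows from Theorems \ref{thm:main}(i) and \ref{thm:lower}(i), using a distribution with $r(n)\asymp n^{-1/2}$ from the next section. The second follows from Theorems \ref{thm:main}(ii), \ref{thm:pd}, and \ref{thm:lower}(i). The term $\alpha_{\max}\ln D$ is absorbed because $\sum_{d\le D}r_e(d)\ge(\ln D)/(2f_{\max})$, by Appendix \ref{app:r}.

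\section{Examples}
The table gives the minimax order of $\Delta_D^\pi$ on a fixed network whose links share one shock distribution. The Beta distributions are centered and scaled, and Appendix \ref{app:r} computes $r(n)$.
\begin{center}
\begin{tabular}{lcc}
\toprule
Shock distribution & Order of $r(n)$ & Minimax regret\\
\midrule
Uniform or truncated normal & $n^{-1}$ & $\ln D/D$\\
$\mathrm{Beta}(\gamma,\gamma)$, $1<\gamma<2$ & $n^{-1/\gamma}$ & $D^{-1/\gamma}$\\
$\mathrm{Beta}(2,2)$ & $(n\ln n)^{-1/2}$ & $(D\ln D)^{-1/2}$\\
$\mathrm{Beta}(\gamma,\gamma)$, $\gamma>2$ & $n^{-1/2}$ & $D^{-1/2}$\\
\bottomrule
\end{tabular}
\end{center}
The experiments of \cite{ywb} use truncated normal shocks, $\Theta=[3.5,4]\times[2,3]$, $P=1$, and $c=0.1$. Since $3.5<3\cdot1.9$, the first row applies to them.

Condition \eqref{eq:critical} can be met for every log-concave $F$. Take $c=1-F(0)$, $P=1+F(0)/2$, and $\alpha=\beta(1+F(0))-\epsilon^-$, so that $p_0=1$. For large $\beta$, a small rectangle around $(\alpha,\beta)$ satisfies \eqref{eq:nonneg}. With $\mathrm{Beta}(3,3)$ shocks, the smallest achievable worst-case regret in the sense of \cite{ywb} is then of order $\Xi D^{-1/2}$.

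\section{Conclusion and Future Extensions}
We showed that the worst-case regret of learning to price and supply vehicle service is of order $\Xi D^{-1/2}$. Up to a constant, flow balance therefore adds nothing to the cost of learning the links separately. We also found the optimal order in $D$ for every log-concave shock distribution.

Three gaps remain. First, we do not know whether the factor $\ln N$ in Theorem \ref{thm:main}(ii) is needed when some links are not slack. Second, against the locally balanced benchmark, our bounds for uniform and truncated normal shocks differ by a factor $\ln D$. Third, our policy for arbitrary shocks has large constants and no efficient implementation.

\appendix
\begin{center}{\LARGE Appendices}\\[2mm]{\bf Outline}\end{center}
\noindent
\ref{app:r}. Properties of $r(n)$\\
\ref{app:est}. Proof of Lemma \ref{lem:est}\\
\ref{app:design}. Proof of Proposition \ref{prop:design}\\
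\ref{app:dual}. Proof of Proposition \ref{prop:dual}\\
\ref{app:main}. Proof of Theorem \ref{thm:main}\\
\ref{app:pd}. Proof of Theorem \ref{thm:pd}\\
\ref{app:lower}. Proof of Theorem \ref{thm:lower}

\section{Properties of $r(n)$}\label{app:r}
A log-concave density $f$ is bounded and unimodal, and it is positive and continuous inside its support. We also use two published facts: marginals of log-concave functions are log-concave \cite{pre}, and the hazard rate $f/(1-F)$ is non-decreasing \cite{bb}.

By the first fact, $\phi$ is convex. It is also even. The function $e^{-\phi}$ is continuous, equals $1$ at $0$, and vanishes at $B$. Hence $r(n)\in(0,B)$ exists, is unique, and is non-increasing. Since $\phi(x)/x$ is non-decreasing for $x>0$,
\begin{equation}\label{eq:r1}
n\,r(n)\text{ is non-decreasing},\qquad|x|\le r(n)\big(1+n\phi(x)\big)\text{ for all }x.
\end{equation}
Next, we show that for all $x$ and $n$,
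\begin{equation}\label{eq:r2}
\min\{1,\phi(x)\}\le\frac{|x|}{n\,r(n)}+\frac{8x^2}{n\,r(n)^2}.
\end{equation}
For $|x|\le r(n)$, this follows from convexity. Otherwise, let $j=\lceil|x|/r(n)\rceil\le2|x|/r(n)$. The function
\[
h(x)\triangleq(1-e^{-\phi(x)})^{1/2}=2^{-1/2}\big\|\sqrt f-\sqrt{f(\cdot+x)}\big\|_2
\]
is subadditive, so $h(x)\le jh(x/j)\le j/\sqrt n$. Since $\min\{1,\phi\}\le2h^2$, we get \eqref{eq:r2}.

Taking $x=r(1)$ in \eqref{eq:r2} gives $1\le9r(1)^2/(n\,r(n)^2)$. Unimodality gives $h(x)^2\le\frac12\|f-f(\cdot+x)\|_1\le|x|\,\|f\|_\infty$. Therefore,
\begin{equation}\label{eq:r3}
r(n)\le3B/\sqrt n,\qquad r(1)\ge1/(2\|f\|_\infty).
\end{equation}

For the examples, note that $\phi(x)\asymp h(x)^2$ as $x\downarrow0$. For $\mathrm{Beta}(\gamma,\gamma)$ with $\gamma>1$, the points within $2x$ of an endpoint contribute order $x^\gamma$ to $h(x)^2$. The other points contribute order $x^2\int_x^1z^{\gamma-3}\,dz$. Thus $\phi(x)$ has order $x^\gamma$, $x^2\ln(1/x)$, or $x^2$ when $\gamma<2$, $\gamma=2$, or $\gamma>2$, respectively. For uniform and truncated normal shocks, $\sqrt f$ is Lipschitz and bounded away from zero on its support, so $\phi(x)\asymp x$.

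\section{Proof of Lemma \ref{lem:est}}\label{app:est}
Let $L(\vartheta)\triangleq\prod_t\big(f(\Psi^t-\mu_\vartheta(p^t))/f(\epsilon^t)\big)^{1/2}$. By independence, $\E L=e^{-\Phi}$ and $\E L^2\le1$. Hence $\E(1-L)^2\le2\Phi$.

Let $K_s\triangleq\{\vartheta\in\Theta:\Phi(\vartheta)\le s\}$, and write $|K_s|$ for its area. The function $\Phi$ is convex, vanishes at $\theta$, and is continuous there, so $|K_1|>0$. Scaling about $\theta$ shows that $|K_s|\ge s^2|K_1|$ for $s\le1$ and $|K_s|\le s^2|K_1|$ for $s\ge1$. Fix $s=e^{-x}$.

{\bf Step 1:} We bound $Z\triangleq\int_\Theta L$ from below. For $\vartheta\in K_s$, we have $\PP\{L(\vartheta)<1/2\}\le8s$. By Markov's inequality, with probability at least $1-16s$, we have $L\ge1/2$ on at least half of $K_s$. On this event, $Z\ge s^2|K_1|/4$. Since $x$ is arbitrary, $Z>0$ almost surely.

{\bf Step 2:} We bound $J\triangleq\int_{\{\Phi<\infty\}}Le^{\Phi/2}$ from above. We have
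\[
\E J=\int_\Theta e^{-\Phi/2}=\int_0^\infty\tfrac12e^{-z/2}|K_z|\,dz\le|K_1|\int_0^\infty\tfrac12e^{-z/2}(1+z^2)\,dz=9|K_1|.
\]
Thus $J\le9|K_1|/s$ with probability at least $1-s$.

{\bf Step 3:} Almost surely, $L$ vanishes almost everywhere on $\{\Phi=\infty\}$. The estimate $\hat\theta$ is the mean of the density $L/Z$. By Jensen's inequality, $e^{\Phi(\hat\theta)/2}\le J/Z\le36s^{-3}$ with probability at least $1-17s$. Since $2\ln36<8$, the lemma follows. \qed

\section{Proof of Proposition \ref{prop:design}}\label{app:design}
We omit the index $k$. Let $G_e^{(t)}$ be the spread after $a^t$ is replaced by $a$. For one link, we can write $G^{(t)}=G^{-t}+b_t$, where
\[
G^{-t}=G-m(p^t)\ge P^q,\qquad b_t=m(p)-|p-p^t|^q/n.
\]
Both $m(p^t)$ and $b_t$ lie in $[0,P^q]$. Hence $m(p^t)/G\le1/2$ and $b_t/G^{-t}\le1$. Using $\ln(1-x)\ge-2x$ on $[0,1/2]$ and $\ln(1+x)\ge x/2$ on $[0,1]$, we get
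\[
\ln\frac{G^{(t)}}G=\ln\Big(1-\frac{m(p^t)}G\Big)+\ln\Big(1+\frac{b_t}{G^{-t}}\Big)\ge-\frac{2m(p^t)}G+\frac{b_t}{2G}.
\]
Moreover, $\sum_tm(p^t)\le2G$ and $\sum_tb_t=(n-1)m(p)\ge n\,m(p)/2$. Thus $\sum_t\ln(G^{(t)}/G)\ge\ell(p)^q/4-4$.

Optimality of the schedule gives, for each $t$,
\[
\frac{H(a)-H(a^t)}n\ge\sum_e\lambda_e\ln\frac{G_e^{(t)}}{G_e}.
\]
Summing over $t$ proves the proposition. \qed

\section{Proof of Proposition \ref{prop:dual}}\label{app:dual}
{\bf Step 1:} We analyze one link with a unit cost $y$ in place of $c$. Define
\[
v_\theta(p,w)\triangleq pS_\theta(p,w)-yw,\qquad\bar v_\theta(p)\triangleq\max_{w\ge0}v_\theta(p,w),\qquad M(z)\triangleq\E\min\{\epsilon,z\}.
\]
Writing $w=\mu_\theta(p)+z$, we have
\begin{equation}\label{eq:split}
v_\theta(p,w)=(p-y)\mu_\theta(p)+pM(z)-yz.
\end{equation}
In this step, let $0\le y<P$. Since $0\le S_\theta\le w$, we have $\bar v_\theta(p)=0$ for $p\le y$.

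If $0<y<p\le P$, the unique best $z$ is the solution $z(p)$ of $1-F(z)=y/p$. It does not depend on $\theta$, and the resulting supply is non-negative by \eqref{eq:nonneg}. Hence
\begin{equation}\label{eq:deriv}
\bar v_\theta'(p)=\alpha+\beta y-2\beta p+\chi(p),\qquad\chi(p)\triangleq M(z(p))\in[\underline\epsilon,0].
\end{equation}
Differentiating gives
\[
\chi'(p)=\frac y{p^2}\cdot\frac{1-F(z(p))}{f(z(p))}.
\]
This is non-negative and non-increasing, because $z(p)$ and the hazard rate are non-decreasing. If $y=0$, then \eqref{eq:deriv} holds with $\chi=0$. In both cases, $\bar v_\theta'$ is concave on $(y,P]$, and \eqref{eq:nonneg} gives $\bar v_\theta'(y+)\ge\beta(P-y)>0$.

Let $p_\theta$ be the zero of $\bar v_\theta'$ in $(y,P]$, or $P$ if there is none. We compare $\bar v_\theta'$ with the line through $(y,\bar v_\theta'(y+))$ and $(p_\theta,0)$, whose slope is at most $-\beta$. By concavity, $\bar v_\theta'$ lies above this line to the left of $p_\theta$ and below it to the right. Therefore, for $p\in(y,P]$,
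\begin{equation}\label{eq:growth}
(p-p_\theta)\bar v_\theta'(p)\le-\beta(p-p_\theta)^2,\qquad\bar v_\theta(p_\theta)-\bar v_\theta(p)\ge\tfrac\beta2(p-p_\theta)^2.
\end{equation}
So $p_\theta$ is the unique best price. By \eqref{eq:deriv} and \eqref{eq:nonneg},
\begin{equation}\label{eq:range}
p_\theta\ge(P+y)/2,\qquad\text{and }p_\theta<P\text{ if }\alpha<\beta(2P-y).
\end{equation}
Finally, optimality gives $(p_{\theta'}-p_\theta)\bar v_{\theta'}'(p_{\theta'})\ge0$. Combining this with \eqref{eq:growth} at $p=p_{\theta'}$ and with \eqref{eq:deriv}, we get
\begin{equation}\label{eq:lip}
|p_{\theta'}-p_\theta|\le(1+2P)\|\theta'-\theta\|/\beta_{\min}.
\end{equation}

{\bf Step 2:} We prove (i). The function $R_\theta$ is non-decreasing and $P$-Lipschitz. Fix $W\ge\alpha+\overline\epsilon$. We claim that, for every real $y$, the maximizers of $R_\theta(w)-yw$ on $[0,W]$ form an interval. For $y\le0$, this follows from monotonicity. For $0<y<P$, the maximizer is unique by Step 1. For $y=P$, the maximizers are the $w$ with $S_\theta(P,w)=w$, which form an interval. For $y>P$, the only maximizer is $0$.

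Suppose that $R_\theta$ were below its concave envelope somewhere on $[0,W]$. The envelope would then have an affine piece that touches $R_\theta$ at both ends but not in between. Its slope would contradict the claim. Hence $R_\theta$ is concave.

{\bf Step 3:} We separate the links. By (i), $\hat{\bm w}$ maximizes a Lipschitz concave function under linear constraints. So there are multipliers $\sigma_i$ for \eqref{eq:flow} such that each $(\hat p_e,\hat w_e)$ maximizes $v_{\hat\theta_e}$ with the unit cost
\[
y_{ij}=c+(\sigma_i-\sigma_j)/\xi_{ij}.
\]
These maxima are finite, so all $y_e\ge0$. Since $\xi_{ij}y_{ij}+\xi_{ji}y_{ji}=c(\xi_{ij}+\xi_{ji})$, we also have $y_{ij}\le c(1+\xi_{ji}/\xi_{ij})$. On a slack link, \eqref{eq:slack} and \eqref{eq:nonneg} then give $y_e<P$ and $\hat\alpha_e<\hat\beta_e(2P-y_e)$. If $y_e\ge P$, then $\hat p_e=P$. The claims about prices now follow from \eqref{eq:range}.

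By flow balance, every plan satisfies $V(a)=\sum_e\xi_ev_{\theta_e}(p_e,w_e)$ with these same unit costs. Hence
\[
V^*-V(\hat a)\le\sum_e\xi_e\big(\max v_{\theta_e}-v_{\theta_e}(\hat p_e,\hat w_e)\big).
\]

{\bf Step 4:} We bound one term of this sum. If $y>P$, then $\hat w=0$ and the term is zero. Let $y\le P$ and $u=\mu_{\hat\theta}-\mu_\theta$. We have $\hat w=\mu_{\hat\theta}(\hat p)+z$, where $z$ maximizes $\hat pM(z)-yz$ over the real line. Under $\theta$, the same supply corresponds to $z+u(\hat p)$. Since $M'=1-F$ is $f_{\max}$-Lipschitz, \eqref{eq:split} gives
\[
\bar v_\theta(\hat p)-v_\theta(\hat p,\hat w)\le\tfrac12Pf_{\max}u(\hat p)^2.
\]
If $y=P$, then $\bar v_\theta\equiv0$ and we are done. If $y<P$, then $\hat p=p_{\hat\theta}$ and $\bar v_\theta-\bar v_{\hat\theta}=-(p-y)u(p)$ on $[y,P]$. Optimality of $\hat p$ and \eqref{eq:lip} give
\[
\bar v_\theta(p_\theta)-\bar v_\theta(\hat p)\le(\hat p-y)u(\hat p)-(p_\theta-y)u(p_\theta)\le C\|\hat\theta-\theta\|\,|\hat p-p_\theta|\le C\|\hat\theta-\theta\|^2.
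\]
Adding the last two displays proves (ii). \qed

\section{Proof of Theorem \ref{thm:main}}\label{app:main}
In both modes, $\Lambda_k/2\le\Lambda_{k+1}\le\Lambda_k$; in mode L this uses \eqref{eq:r1}. By induction, $H_k\ge\Lambda_k$. In Steps 1 and 2, we condition on the history before epoch $k$ and omit the index $k$.

{\bf Step 1:} We show that there are random variables $Y_e\ge0$ such that, for all $p\in[0,P]$ and $w\ge0$,
\begin{equation}\label{eq:link}
|\hat S_e(p,w)-S_{e,\theta_e}(p,w)|\le\rho_e(n)\,Y_e\,(1+\ell_e(p)).
\end{equation}
Fix a link. Let $u=\mu_{\hat\theta}-\mu_\theta$, let $u'$ be its slope, and let $U=(\frac1n\sum_{t=1}^{n+2}|u(p^t)|^q)^{1/q}$. For any two prices, $|u'|^q|p-\tilde p|^q\le2^{q-1}(|u(p)|^q+|u(\tilde p)|^q)$. Applying this to the pair $(0,P)$ and to all scheduled pairs gives $|u'|^qG\le2^{q-1}nU^q$. Hence
\begin{equation}\label{eq:extra}
\frac{|u'|}n\sum_{t=1}^n|p-p^t|\le|u'|\,m(p)^{1/q}\le2U\ell(p).
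\end{equation}

In mode U, the translated demand in \eqref{eq:emp} equals $\mu_\theta(p)+\epsilon^t+u'(p-p^t)$. Let $F_n$ be the empirical distribution function of $\epsilon^1,\dots,\epsilon^n$, and let $W=\int|F_n-F|$. Since $\min\{\cdot,w\}$ is $1$-Lipschitz, the error in \eqref{eq:link} is at most $W+2U\ell(p)$. The Cauchy--Schwarz inequality gives $\E W^2\le B^2/(4n)$. Least squares with two parameters gives $\E U^2=2\operatorname{Var}(\epsilon)/n\le B^2/(2n)$. So \eqref{eq:link} holds with $Y=\max\{W,2U\}/\rho(n)$, and $\E Y^2\le9/4$.

In mode L, the error is at most $|u(p)|$. Averaging $|u(p)|\le|u(p^t)|+|u'||p-p^t|$ over $t\le n$ and using \eqref{eq:extra}, we get $|u(p)|\le U+2U\ell(p)$. By \eqref{eq:r1}, $U\le r(n)(2+\Phi(\hat\theta))$. So \eqref{eq:link} holds with $Y=4+2\Phi(\hat\theta)$. By Lemma \ref{lem:est}, $\PP\{Y>20+12x\}\le17e^{-x}$.

{\bf Step 2:} We call the epoch \emph{accurate} if $|\hat V-V|\le H/16$ on all of $\cA$. We show that this has probability at least $1-2^{-8}$.

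Take norms over links with the probability weights $\lambda_e/\Lambda$, and let $q'$ be the conjugate exponent of $q$. Proposition \ref{prop:design} and $H\ge\Lambda$ give $\sum_e\lambda_e\ell_e(p_e)^q\le16H(a)$, and hence $\|\ell\|_q\le16H(a)/\Lambda$. By \eqref{eq:link} and H\"older's inequality,
\[
|\hat V(a)-V(a)|\le\frac1A\sum_e\lambda_eY_e(1+\ell_e(p_e))\le\frac\Lambda A\|Y\|_{q'}(1+\|\ell\|_q)\le\frac{17\|Y\|_{q'}}AH(a).
\]
So it suffices that $\|Y\|_{q'}\le A/272$. In mode U, Markov's inequality gives $\PP\{\|Y\|_2>24\}\le2^{-8}$. In mode L, a union bound with $x=\ln(17\cdot2^8N^2)$ gives $\PP\{\|Y\|_\infty>200\ln N\}\le2^{-8}$. Both thresholds are below $A/272$.

{\bf Step 3:} We show that the proxy stays close to the true gap. Let $Q_k\ge1$ be the smallest number such that
\[
(g+\Lambda_k)/Q_k\le H_k\le Q_k(g+\Lambda_k)\qquad\text{on }\cA.
\]
Since $g\le2P\alpha_{\max}\Xi\le4\Lambda_1$, we have $Q_1\le5$. Since $H_k/8\le H_{k+1}\le4H_k$, we always have $Q_{k+1}\le8Q_k$.

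Suppose that epoch $k$ is accurate. Then $V-H_k/8\le\underline V_k\le V$. Since $H_k(a^*)\le Q_k\Lambda_k$, it follows that
\[
g-Q_k\Lambda_k/8\le\hat g_k\le g+H_k/8.
\]
The right inequality gives
\[
H_{k+1}\le\max\{H_k/8,\ \hat g_k+\Lambda_{k+1}\}\le g+\Lambda_{k+1}+H_k/8\le(1+Q_k/4)(g+\Lambda_{k+1}).
\]
The left inequality and $\hat g_k\ge0$ give $g+\Lambda_{k+1}\le(1+Q_k/4)(\hat g_k+\Lambda_{k+1})$. We also have $g+\Lambda_{k+1}\le(Q_k/4)\cdot4H_k$. Hence
\[
g+\Lambda_{k+1}\le(1+Q_k/4)\min\{\hat g_k+\Lambda_{k+1},\ 4H_k\}\le(1+Q_k/4)H_{k+1}.
\]
Thus $Q_{k+1}\le1+Q_k/4$ after an accurate epoch. By Step 2,
\[
\E Q_{k+1}^2\le2+\tfrac18\E Q_k^2+2^{-8}\cdot64\,\E Q_k^2=2+\tfrac38\E Q_k^2.
\]
By induction, $\E Q_k^2\le25$ for all $k$.

{\bf Step 4:} We sum the regret. Proposition \ref{prop:design} with $a=a^*$ gives
\[
\sum_{t=1}^{n_k}g(a^t)\le Q_k\sum_{t=1}^{n_k}H_k(a^t)\le Q_k(Q_k+4)\,n_k\Lambda_k.
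\]
Each of the two extra days loses $V^*\le n_k\Lambda_k$. So epoch $k$ loses at most $47n_k\Lambda_k$ in expectation. Since $g\ge0$, the same bound holds for an unfinished epoch.

If epoch $k$ starts by day $D\ge2$, then $2^k\le D$. For any non-increasing $\psi$, we have $2^k\psi(2^k)\le2\sum_{2^{k-1}<d\le2^k}\psi(d)$. Therefore,
\[
D\Delta_D^\pi\le94P\sum_e\xi_e\Big(A\sum_{d=1}^D\rho_e(d)+\alpha_{\max}\ln D\Big).
\]
Substituting $A$ and $\rho_e$ proves both parts. \qed

\section{Proof of Theorem \ref{thm:pd}}\label{app:pd}
Let $\psi_e(n)=r_e(n)$ on slack links and $\psi_e(n)=n^{-1/2}$ on the others. By Proposition \ref{prop:dual} and $\delta_e\le P/2$, all prices lie in $[0,P]$.

{\bf Step 1:} We bound the estimation error. In an epoch of length $n$, each of the two prices on link $e$ is used at least $\nu_e$ times. By \eqref{eq:r1}, the new estimate of mean demand at each of them has error at most $r_e(\nu_e)(1+\Phi(\hat\theta_e))$. The two prices differ by $\delta_e$. Lemma \ref{lem:est}, \eqref{eq:r1}, and \eqref{eq:r3} thus give
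\[
\E\|\hat\theta_e-\theta_e\|^2\le C\,r_e(\nu_e)^2/\delta_e^2\le C\psi_e(n)\le2C\psi_e(2n).
\]
So the estimate used in epoch $k$ has mean squared error at most $C\psi_e(2^k)$. This also holds for $k=1$, by the lower bound on $r_e(1)$ in \eqref{eq:r3}.

{\bf Step 2:} We bound the cost of the discounts. The derivative
\[
\frac{\partial}{\partial p}\big(pS_\theta(p,w)\big)=S_\theta(p,w)-\beta pF(w-\mu_\theta(p))
\]
is bounded and Lipschitz in $(p,\theta)\in[0,P]\times\Theta$, uniformly in $w\ge0$. On a slack link, $\hat p_e$ is an interior maximizer under $\hat\theta_e$ for the supply $\hat w_e$, so the derivative vanishes there. A discounted day then costs at most $C\xi_e(\delta_e^2+\|\hat\theta_e-\theta_e\|^2)$. On any other link, the discounts cost at most $C\xi_e\sqrt n$ in total.

{\bf Step 3:} By Steps 1 and 2 and Proposition \ref{prop:dual}(ii), epoch $k$ loses at most $C\sum_e\xi_e2^k\psi_e(2^k)$ in expectation. If it starts by day $D$, then $2^{k-1}\le D$. Since $2^k\psi_e(2^k)\le4\sum_{2^{k-2}<d\le2^{k-1}}\psi_e(d)$, summing over $k$ proves the bound. The last claim follows from \eqref{eq:r3}. \qed

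\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}
We use Step 1 of Appendix \ref{app:dual} with $y=c$.

{\bf Step 1:} We reduce the problem to one pair of opposite links. For $p\in[p_{\min},c]$, we have $\bar v_\theta(p)=\bar v_\theta(c)=0$. Together with \eqref{eq:growth} and \eqref{eq:range}, this gives a constant $\kappa_1>0$ such that
\begin{equation}\label{eq:quad}
\bar v_\theta(p_\theta)-\bar v_\theta(p)\ge\kappa_1(p-p_\theta)^2\qquad\text{for all }p\in[p_{\min},P].
\end{equation}
We use priors with $\theta_{ij}=\theta_{ji}$ that are independent across unordered pairs. For either benchmark, the linkwise optimal supplies are then symmetric and satisfy \eqref{eq:flow}. So each benchmark is a sum of single-link optima, and the regret splits over pairs.

Fix a pair with parameter $\theta$. The parameters and shocks of the other pairs can be treated as randomization of the policy. Let $x_d$ be the larger of $|p_{ij}^d-p_\theta|$ and $|p_{ji}^d-p_\theta|$. By \eqref{eq:quad}, the pair's loss against its unrestricted optimum on day $d$ is at least
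\begin{equation}\label{eq:pair}
\kappa_1(\xi_{ij}+\xi_{ji})\,x_d^2/(1+\Gamma).
\end{equation}
For small $\delta>0$, let $T\theta\triangleq(\alpha+\delta p_\theta,\beta+\delta)$. Then $\mu_{T\theta}(p)-\mu_\theta(p)=-\delta(p-p_\theta)$.

{\bf Step 2:} We bound the policy's ability to distinguish $\theta$ from $T\theta$. Let $\mathrm{TV}_n$ be the total variation distance between the two laws of the policy's randomization and the first $n$ days of data. Let $z_t$ be the sum of $\phi(\delta(p_e^t-p_\theta))$ over the two links, and let $I_n\triangleq\E_\theta\sum_{t\le n}\min\{1,z_t\}$. We claim that
\begin{equation}\label{eq:tv}
\mathrm{TV}_n\le\sqrt{2s}+I_n/s\qquad\text{for all }s\in(0,1).
\end{equation}
Let $\tau$ be the first day with $z_1+\dots+z_\tau>s$. Whether $\tau=t$ is known before the demand of day $t$ is drawn. Let $\tilde\PP$ be the law that uses $T\theta$ before day $\tau$ and $\theta$ from day $\tau$ on. Integrating out the days in reverse order gives
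\[
\int\exp\Big(\sum_{t\le n,\ t<\tau}z_t\Big)\sqrt{d\PP_\theta\,d\tilde\PP}=1.
\]
So the Hellinger affinity of $\PP_\theta$ and $\tilde\PP$ is at least $e^{-s}$, and their total variation distance is at most $\sqrt{1-e^{-2s}}\le\sqrt{2s}$. The laws $\tilde\PP$ and $\PP_{T\theta}$ agree on $\{\tau>n\}$. Hence every event $\mathcal B$ satisfies
\[
\PP_{T\theta}(\mathcal B)\ge\PP_\theta(\mathcal B)-\PP_\theta\{\tau\le n\}-\sqrt{2s}.
\]
Markov's inequality gives $\PP_\theta\{\tau\le n\}\le I_n/s$, which proves \eqref{eq:tv}. By \eqref{eq:r2}, for every integer $m\ge1$,
\begin{equation}\label{eq:info}
I_n\le2\sum_{t\le n}\E_\theta\Big[\frac{\delta x_t}{m\,r(m)}+\frac{8\delta^2x_t^2}{m\,r(m)^2}\Big].
\end{equation}

{\bf Step 3:} We prove (i). Choose a closed square $\Theta_1\subset\Theta$ on which $\alpha<\beta(2P-c)$, and let $\theta$ be uniform on it. Let $s_d=\E x_d^2$ under this prior, and set $X=\sum_{d\le D}s_d$ and $\Sigma=\sum_{d\le D}r(d)$. By \eqref{eq:pair}, it suffices to show that $\Sigma\le CX$.

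{\bf (Step 3-A)} Let $\Theta_0$ be the concentric square with half the side length. By \eqref{eq:lip}, there is a constant $\delta_0>0$ such that, for $\delta\le\delta_0$, the map $T$ sends $\Theta_0$ into $\Theta_1$ and has a $2$-Lipschitz inverse. Hence, for measurable $\psi\ge0$,
\begin{equation}\label{eq:cov}
\int_{\Theta_0}\psi(T\theta)\,d\theta\le4\int_{\Theta_1}\psi(\theta)\,d\theta.
\end{equation}
On $\Theta_1$, the best price is a zero of \eqref{eq:deriv}, so $\bar v_{T\theta}'(p_\theta)=-\delta(p_\theta-c)$. Since $\chi$ is non-decreasing, $\bar v_{T\theta}''\ge-2\beta_{\max}$. With \eqref{eq:range}, we obtain
\[
p_\theta-p_{T\theta}\ge\delta(P-c)/(4\beta_{\max}).
\]

{\bf (Step 3-B)} Fix a day $d$, and take $\delta=\delta_0\sqrt{r(d)/B}$. By \eqref{eq:tv} with $s=1/32$, the bound $I_{d-1}\le1/128$ implies $\mathrm{TV}_{d-1}\le1/2$. In that case, considering whether $p_{ij}^d$ is closer to $p_\theta$ or to $p_{T\theta}$ gives
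\[
\E_\theta x_d^2+\E_{T\theta}x_d^2\ge(p_\theta-p_{T\theta})^2/8\ge\kappa\,r(d).
\]
Here each $x_d$ is measured from the best price of the respective parameter.

If $I_{d-1}\le1/128$ on at least half of $\Theta_0$, then \eqref{eq:cov} gives $r(d)\le Cs_d$. Otherwise, the prior mean of the right side of \eqref{eq:info}, with $n=d-1$, is at least $2^{-10}$. In this second case, for every $m\ge1$,
\begin{equation}\label{eq:alt}
\kappa\le\frac{\sqrt{r(d)}}{m\,r(m)}\sum_{t<d}\sqrt{s_t}+\frac{r(d)X}{m\,r(m)^2}.
\end{equation}

{\bf (Step 3-C)} Group the days $d\le D$ by the integer $l$ with $2^l\le d\,r(d)<2^{l+1}$, and let $m_l$ be the first day of group $l$. For $d$ in this group, $m_lr(m_l)\ge d\,r(d)/2$. Taking $m=m_l$ in \eqref{eq:alt}, we see that every day satisfies at least one of
\[
r(d)\le Cs_d,\qquad r(d)\le C\Big(\frac1d\sum_{t\le d}\sqrt{s_t}\Big)^2,\qquad r(d)\le\frac{CXm_l}{d^2}.
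\]
Hardy's inequality states that $\sum_{d\le D}(\frac1d\sum_{t\le d}b_t)^2\le4\sum_{d\le D}b_d^2$ for non-negative $b_t$. So the days of the first two kinds contribute at most $CX$ to $\Sigma$.

For a day of the third kind, we multiply the bound by $r(d)<2^{l+1}/d$ and take square roots. This gives $r(d)\le C\sqrt{2^lXm_l}\,d^{-3/2}$. Since $\sum_{d\ge m}d^{-3/2}\le3/\sqrt m$, such days in group $l$ contribute at most $C\sqrt{2^lX}$. Every nonempty group has $2^l\le D\,r(D)\le\Sigma$. Summing the geometric series, we get
\[
\Sigma\le CX+C\sqrt{\Sigma X}.
\]
Hence $\Sigma\le CX$, which proves (i).

{\bf Step 4:} We prove (ii). Under local balance, a link earns $v_\theta^{\loc}(p)=(p-c)\mu_\theta(p)+p\epsilon^-$ per unit of travel time. Condition \eqref{eq:critical} gives $z(p_0)=0$ and $\bar v_{\theta^0}'(p_0)=0$. So $p_{\theta^0}=p_0$, and both $\bar v_{\theta^0}$ and $v_{\theta^0}^{\loc}$ attain the same maximum $v_0$ at $p_0$.

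Take $\delta=\delta_0\sqrt{r(D)/B}$, where the constant $\delta_0$ is now small enough that $\theta^1\triangleq T\theta^0\in\Theta$. Then
\[
v_{\theta^1}^{\loc}(p_0+x)=v_0-(\beta+\delta)x^2-\delta(p_0-c)x.
\]
The maximum is attained below $p_0$, hence below the cap, and is at least $v_0+\kappa_2\delta^2$ for a constant $\kappa_2>0$. On the other hand, \eqref{eq:split} and \eqref{eq:quad} give, for $p_0+x\in[p_{\min},P]$,
\[
\bar v_{\theta^1}(p_0+x)\le v_0-\kappa_1x^2+P\delta|x|\le v_0+\min\{P\delta|x|,\ C_2\delta^2\},\qquad C_2\triangleq\frac{P^2}{4\kappa_1}.
\]

In this step, we measure $x_d$ from $p_0$ under both parameters and set $X=\E_{\theta^0}\sum_{d\le D}x_d^2$. Let $\mathcal R_0$ and $\mathcal R_1$ be the pair's cumulative regrets against the local benchmark under $\theta^0$ and $\theta^1$, divided by $\xi_{ij}+\xi_{ji}$. By \eqref{eq:pair} and the bounds above,
\[
\mathcal R_0\ge\frac{\kappa_1X}{1+\Gamma},\qquad\mathcal R_1\ge-C_2D\delta^2.
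\]
Changing the measure from $\theta^1$ to $\theta^0$ in $\E\sum_d\min\{P\delta x_d,C_2\delta^2\}$ also gives
\[
\mathcal R_1\ge\kappa_2D\delta^2-P\delta\sqrt{DX}-C_2D\delta^2\,\mathrm{TV}_D.
\]
Suppose that $X\le\zeta^2D\delta^2$. Then \eqref{eq:info} with $m=D$ gives $I_D\le C(\zeta+\zeta^2)$. By \eqref{eq:tv}, we can fix a constant $\zeta>0$ so small that this implies $\mathcal R_1\ge\kappa_2D\delta^2/2$.

Now give $\theta^1$ prior probability $\eta$ and $\theta^0$ probability $1-\eta$. If $X\le\zeta^2D\delta^2$, then $(1-\eta)\mathcal R_0+\eta\mathcal R_1\ge\eta\kappa_2D\delta^2/2$. Otherwise,
\[
(1-\eta)\mathcal R_0+\eta\mathcal R_1\ge\Big(\frac{(1-\eta)\kappa_1\zeta^2}{1+\Gamma}-\eta C_2\Big)D\delta^2.
\]
For a small constant $\eta$, both bounds are at least $\kappa D\,r(D)$. Summing over pairs proves (ii). \qed

\end{document}
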